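# How Many Bandwidths Does Distributionally Robust Multiple Kernel Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian kernels must be mixed to nearly maximize the distributionally robust kernel-target alignment. Suppose the best radial kernel has alignment at least $\alpha$ against every distribution in a Kullback–Leibler (KL) ball of radius $r$. We prove that $\Theta\big(1+\sqrt{\min\{r,1\}/\alpha}\big)$ bandwidths are sufficient, and in the worst case necessary, to retain any fixed fraction of its alignment. The constants do not depend on the dimension, the data, or the range of the bandwidths. For general shift invariant base kernels the corresponding number is $\Theta(1+r/\alpha)$. The saving comes from a new inequality: as a function of the bandwidth, the unsquared Gaussian maximum mean discrepancy (MMD) between two distributions has total variation bounded by an absolute constant. We deduce that the $m$ quantiles of an optimal mixture lose only $O(1/m)$ of the robust margin, for every convex ambiguity set. We also show that every function in the unit ball of a radial kernel space is uniformly within $O(1/m)$ of one that uses $m$ bandwidths and has no larger norm. Both rates are optimal, and both improve on the rate $m^{-1/2}$ given by approximating the kernel itself.

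## 1. Introduction

The accuracy of a kernel classifier depends on its kernel, and for the Gaussian kernel this means a choice of bandwidth. Multiple kernel learning (MKL) replaces that choice by an optimization over mixtures of base kernels. A common objective is the kernel-target alignment. Its unnormalized version is linear in the mixture weights, so a single base kernel maximizes it.

This changes when an adversary may perturb the data. Khuzani, Ren, Islam and Xing [1] maximize the worst-case alignment over a KL ball around the training distribution. The objective is then concave in the weights, and a mixture can beat all of its components, because the adversary may be able to erase the signal at any one scale but not at all scales together. Each component has a cost, however, since it needs its own Gram matrix or its own random features. We therefore ask how many bandwidths an adversary of a given strength can force the learner to use.

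We answer this question up to constant factors. Standard arguments give an upper bound proportional to the reciprocal of the optimal alignment. That is the correct order for general base kernels, but for radial kernels the correct order is its square root. The main step is to prove that the Gaussian MMD has bounded variation across scales, uniformly in the dimension.

### 1.1. Related works

We compare our results with earlier work on kernel learning, sparse approximation, and variation inequalities.

**1.1.1. Multiple kernel learning.** Argyriou, Micchelli and Pontil [2] showed that an optimal mixture for a regularized problem on $n$ samples needs at most $n+1$ kernels. Afkanpour, Szepesvári and Bowling [3] greedily maximize the centered alignment over a continuum of bandwidths, and Bertsimas *et al.* [4] give algorithms for sparse MKL. Ying and Zhou [5] proved that Gaussian kernels with arbitrary variances are uniformly learnable, which bounds the number of samples needed. Our bounds concern the number of bandwidths, and they do not involve a sample size.

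**1.1.2. Sparse approximation.** The closest earlier bounds come from two arguments. The first is Maurey's sampling argument [6], which approximates a convex combination by $m$ terms with error of order $m^{-1/2}$. Jin, Yang and Mahdavi [7] give its greedy counterpart for MKL, with excess *squared* loss $O(1/m)$, and a geometric rate under a condition limiting the dependence among the kernel matrices. The second argument approximates the radial profile by a sum of exponentials, a classical problem [8]. It also gives a margin loss of order $m^{-1/2}$; see Section 2.3. Maurey's rate is known to improve for smoothly parameterized compact dictionaries [9], by an exponent that shrinks with the dimension of the parameter. Here the bandwidth ranges over a half-line, and each bandwidth carries an infinite-dimensional ball of functions.

**1.1.3. Variation inequalities and matchings.** Our proofs borrow four devices. Estimating a variation one dyadic interval at a time is standard in harmonic analysis [10]. Repeatedly matching the closest pair of opposite signs gives the stable matching studied in [11]. We control a square root near its zeros by Glaeser's argument [12]. Finally, Algorithm 2 is a blockwise version of the core-set iteration of Bădoiu and Clarkson [13], and its analysis ends with their recursion. To our knowledge, the variation bound for the MMD and the resulting rates are new.

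### 1.2. Paper outline

- *The optimization problem*: Section 2 defines the robust alignment and the number of bandwidths that it requires.
- *Selection of bandwidths*: Section 3 gives two procedures that turn an optimal mixture into a sparse one.
- *Bounded variation, optimal rates, and adversarial risk*: Section 4 states the results. The proofs are in the appendices.

## 2. Preliminaries and the Optimization Problem for Sparse Kernel Learning

### 2.1. Radial kernels and the maximum mean discrepancy

For a bandwidth parameter $s>0$, let $K_s(x,x')=e^{-s|x-x'|^2}$ on $\mathbb R^d$. For a probability measure $\nu$ on $(0,\infty)$, let $K_\nu=\int K_s\,\nu(ds)$. We call these the *radial kernels*. By Schoenberg's theorem [14], they are exactly the continuous kernels of the distance that equal one on the diagonal, vanish at infinity, and are positive definite in every dimension. We write $\mathcal H_s$ and $\mathcal H_\nu$ for the reproducing kernel Hilbert spaces, with norms $\|\cdot\|_s$ and $\|\cdot\|_\nu$.

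For a finite signed measure $\mu$, let $\|\mu\|$ be the total mass of $|\mu|$.

**Definition 2.1** (MMD profile). For finite signed measures $\mu,\mu'$ on $\mathbb R^d$, put $\langle\mu,\mu'\rangle_s=\iint K_s\,d\mu\,d\mu'$. The *MMD profile* of $\mu$ is
$$
M_\mu(s)=\langle\mu,\mu\rangle_s^{1/2}=\sup_{\|f\|_s\le1}\int f\,d\mu,\qquad s>0 .
$$

For fixed $s$ this is a seminorm in $\mu$, bounded by $\|\mu\|$. When $\mu$ is the difference of two distributions, it is their MMD [15].

### 2.2. The distributionally robust alignment

A distribution $P$ of $(x,y)\in\mathbb R^d\times\{-1,1\}$ determines the signed measure $\mu_P(B)=\mathbb E_P[y\mathbf 1_B(x)]$. Given an ambiguity set $\mathcal P$ of such distributions, the robust alignment of [1] is
$$
\mathcal A(\nu)=\inf_{P\in\mathcal P}\mathbb E_{P^{\otimes2}}\big[y\tilde yK_\nu(x,\tilde x)\big]=\inf_{P\in\mathcal P}\int M_{\mu_P}(s)^2\,\nu(ds).\tag{2.1}
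$$
The main example is the ball $\mathcal P_r(Q)=\{P:D_{\rm KL}(P\|Q)\le r\}$. We work directly with (2.1). We do not use the log-sum reformulation in [1, Lemma 3.1], which lets the adversary choose laws on pairs that are not products.

For convex $\mathcal P$, the projection theorem in $\mathcal H_\nu$ gives
$$
\sqrt{\mathcal A(\nu)}=\max_{\|f\|_\nu\le1}\ \inf_{P\in\mathcal P}\mathbb E_P[yf(x)].
$$
We call this quantity the *robust margin*. When $\mathcal P$ consists of all distributions on a training set, it is the hard margin of the SVM without offset.

### 2.3. The number of bandwidths

Fix a nonempty set $S\subset(0,\infty)$ of admissible bandwidths. Let $\mathcal A_m$ be the supremum of $\mathcal A(\nu)$ over all $\nu$ supported on at most $m$ points of $S$. Put
$$
\mathcal A_\infty=\sup_m\mathcal A_m,\qquad \gamma_m=\sqrt{\mathcal A_m},\qquad\gamma_\infty=\sqrt{\mathcal A_\infty}.
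$$

Let $q(t)=\inf\{s:\nu((0,s])\ge t\}$ be the quantile function of $\nu$, and define
$$
\nu^{[m]}=\frac1m\sum_{k=1}^m\delta_{q((2k-1)/2m)} .
$$
Write $\operatorname{Var}(h)$ for the total variation of a function $h$. Bounding the error separately on each of the $2m$ half-cells of $(0,1)$ gives Koksma's inequality,
$$
\Big|\int h\,d\nu-\int h\,d\nu^{[m]}\Big|\le\frac{\operatorname{Var}(h)}{2m}.\tag{2.2}
$$
With $h(s)=K_s(x,x')$, it shows that $|K_\nu-K_{\nu^{[m]}}|\le1/(2m)$. Hence, for $S=(0,\infty)$, the number $\mathcal A_\infty$ is the optimal alignment over all radial kernels. We also obtain the baseline
$$
\mathcal A_m\ge\mathcal A_\infty-\frac1{2m},\qquad\gamma_m\ge\gamma_\infty-\frac1{\sqrt{2m}}.\tag{2.3}
$$

**Definition 2.2** (Number of bandwidths). Let $\eta\in(0,1)$, $\alpha\in(0,1]$ and $r\ge0$. Take $S=(0,\infty)$ and $\mathcal P=\mathcal P_r(Q)$. Then $N_\eta(\alpha,r)$ is the least $m\ge1$ such that, for every dimension $d$ and every $Q$,
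$$
\mathcal A_\infty\ge\alpha\quad\Longrightarrow\quad\mathcal A_m\ge\eta\,\mathcal A_\infty .
$$

## 3. Quantile and Block Greedy Methods to Select the Bandwidths

In this section $\mathcal P$ is convex and $S=\{s_1<\dots<s_J\}$, where $J$ is arbitrary. We identify a mixture with its weight vector $\omega$, and the bandwidth $s_i$ with its index $i$.

### 3.1. The saddle point

Let $u_i(P)=\int K_{s_i}(\cdot,x)\,\mu_P(dx)$, so that $\|u_i(P)\|=M_{\mu_P}(s_i)$. Let $\mathcal U$ be the closure of $\{(u_i(P))_{i\le J}:P\in\mathcal P\}$ in $\bigoplus_i\mathcal H_{s_i}$. This set is bounded, closed and convex. It is therefore weakly compact, and continuous convex functions attain their minima on it.

**Lemma 3.1** (Saddle point characterization). *For every nonempty $B\subset\{1,\dots,J\}$,*
$$
\max_{\operatorname{supp}\omega\subset B}\mathcal A(\omega)=\min_{u\in\mathcal U}\max_{i\in B}\|u_i\|^2.\tag{3.1}
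$$
*If $\omega$ maximizes $\mathcal A$ over all mixtures on $S$, then there are $f_i\in\mathcal H_{s_i}$ with $\|f_i\|\le1$ such that*
$$
\sum_i\omega_i\|u_i\|\ge\sum_i\omega_i\langle f_i,u_i\rangle\ge\gamma_\infty\qquad\text{for all }u\in\mathcal U.\tag{3.2}
$$

The proof, a standard duality argument, is in Appendix A.1. By (3.2), an optimal mixture controls the mean of the MMD profile, whereas (2.1) involves only its mean square.

### 3.2. Quantile rounding

The first procedure needs only the optimal weights.

> **Algorithm 1** (Quantile rounding).
> *Input:* an optimal mixture $\omega$ and an integer $m\ge1$.
> *Output:* the uniform mixture $\omega^{[m]}$ of its $m$ quantiles.

### 3.3. Block greedy selection

The second procedure takes advantage of a small ambiguity set. In each round it computes the adversary's best response and adds one bandwidth in every quantile block.

> **Algorithm 2** (Block greedy selection).
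> *Input:* an optimal mixture $\omega$ with quantile function $q$, and integers $m,T\ge1$.
>
> 1. For $k\le m$, let $B_k=\{q(t):(k-1)/m<t<k/m\}$, and let $B_k^0$ be any one-element subset of $B_k$.
> 2. For $t=0,\dots,T-1$, let $u^t$ minimize over $\mathcal U$ the function
> $$\Phi_t(u)=\frac1m\sum_{k=1}^m\max_{i\in B_k^t}\|u_i\|^2 .$$
> For each $k$, form $B_k^{t+1}$ by adding to $B_k^t$ an index $i\in B_k$ that maximizes $\|u_i^t\|$.
>
> *Output:* the best mixture supported on $\bigcup_kB_k^T$, a set of at most $m(T+1)$ bandwidths.

## 4. Theoretical Results

Unless stated otherwise, we make two assumptions.

**A.1.** The ambiguity set $\mathcal P$ is nonempty and convex. We write $\Delta=\sup_{P,P'\in\mathcal P}\|P-P'\|\le2$.

**A.2.** The base kernels are $K_s$, $s\in S$, where $S\subset(0,\infty)$ is any nonempty set.

No condition is placed on the dimension, the support or the moments of the features.

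### 4.1. Bounded variation of the MMD

For $k\in\mathbb Z$, let $L_k(\mu)$ be the Lipschitz constant of $v\mapsto M_\mu(2^v)$ on $[k,k+1]$.

**Theorem 4.1** (Dimension-free variation inequality). *There is an absolute constant $V$ such that, for every $d$ and every finite signed measure $\mu$ on $\mathbb R^d$,*
$$
\operatorname{Var}(M_\mu)\le\sum_{k\in\mathbb Z}L_k(\mu)\le V\|\mu\| .
$$

*Proof.* See Appendix A.2.

It is immediate that $\operatorname{Var}(M_\mu^2)\le\|\mu\|^2$, because $K_s(x,x')$ is monotone in $s$. For $\|\mu\|=1$, that bound allows $M_\mu$ to have about $\varepsilon^{-2}$ separate peaks of height $\varepsilon$. Theorem 4.1 allows only $O(\varepsilon^{-1})$.

Monotonicity and positive definiteness alone do not imply the theorem. Consider kernel matrices on two points, with diagonal entries $a$ and off-diagonal entries $b$. Start from $a=b=1$, and lower first $b$ and then $a$ by $1/n$, a total of $n$ times. The MMD between the two points is $\sqrt{2(a-b)}$, and its variation is $2\sqrt{2n}$.

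**Corollary 4.2** (Other radial profiles). *Let $\psi(t)=\int e^{-\tau t}\pi(d\tau)$ for a probability measure $\pi$ on $(0,\infty)$, and suppose that*
$$
\Sigma=\sum_{j\in\mathbb Z}\pi\big([2^j,2^{j+1})\big)^{1/2}<\infty .
$$
*Then the MMD profile of $\mu$ for the kernels $\psi(s|x-x'|^2)$, $s>0$, has variation at most $2V\Sigma\|\mu\|$.*

*Proof.* See Appendix A.3.

The condition holds for gamma and inverse gamma laws $\pi$. It therefore covers the rational quadratic, exponential and Matérn kernels. The next theorem holds for each of these families, with the same proof and with $2V\Sigma$ in place of $V$.

### 4.2. The optimal rate and the number of bandwidths

**Theorem 4.3** (Upper bounds). *Under A.1–A.2, for all $m,T\ge1$,*
$$
\gamma_m\ge\gamma_\infty-\frac V{2m},\tag{4.1}
$$
$$
\gamma_{m(T+1)}\ge\frac T{T+2}\Big(\gamma_\infty-\frac{V\Delta}m\Big).\tag{4.2}
$$
*When $S$ is finite, the outputs of Algorithms 1 and 2 achieve (4.1) and (4.2), respectively.*

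*Proof.* See Appendix A.4.

**Theorem 4.4** (Lower bound). *Let $S=(0,\infty)$. For all $r>0$, $m\ge1$ and $\varepsilon>0$, there is a distribution $Q$ on $\mathbb R\times\{-1,1\}$ such that, for $\mathcal P=\mathcal P_r(Q)$,*
$$
\gamma_\infty\ge2^{-11}\frac{\sqrt{\min\{r,1\}}}m\qquad\text{and}\qquad\gamma_m\le\varepsilon .
$$

*Proof.* See Appendix A.5.

Thus, for each fixed $r>0$, the worst-case loss of robust margin is $\Theta(1/m)$, and this order is already attained in dimension one. The two theorems together answer our question.

**Corollary 4.5** (The number of bandwidths). *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $\alpha\in(0,1]$ and $r\ge0$,*
$$
2^{-12}\Big(1+\sqrt{\frac{\min\{r,1\}}\alpha}\Big)\le N_\eta(\alpha,r)\le C_\eta\Big(1+\sqrt{\frac{\min\{r,1\}}\alpha}\Big).
$$

*Proof.* Pinsker's inequality gives $\Delta\le\min\{2,2\sqrt{2r}\}\le3\sqrt{\min\{r,1\}}$. Put $\delta=1-\eta$, and apply (4.2) with
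$$
T=\lceil8/\delta\rceil,\qquad m=1+\big\lfloor4V\Delta/(\delta\sqrt\alpha)\big\rfloor .
$$
If $\mathcal A_\infty\ge\alpha$, then $\mathcal A_{m(T+1)}\ge(1-\delta/4)^4\mathcal A_\infty\ge\eta\mathcal A_\infty$. This proves the upper bound.

Theorem 4.4 with $\varepsilon^2<\eta\alpha$ rules out every $m\le2^{-11}\sqrt{\min\{r,1\}/\alpha}$. Averaging this bound with $N_\eta\ge1$ gives the lower bound. ∎

For comparison, define $\mathcal A_m$ and $\gamma_m$ in the same way for any finite list of base kernels. The next proposition shows that the sampling rate is then optimal, even for shift invariant kernels.

**Proposition 4.6** (General base kernels). *Let $\mathcal P=\mathcal P_r(Q)$.*

*(i) For continuous positive definite base kernels with $K_i(x,x)\le1$, we have $\gamma_m\ge\gamma_\infty-\sqrt{2r/m}$.*

*(ii) For $r>0$ and $0<\alpha\le1/16$, there are shift invariant base kernels with unit diagonal, and a distribution $Q$, such that $\mathcal A_\infty\ge\alpha$ and $\mathcal A_m=0$ for all $m\le r/(4\alpha)$.*

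*Proof.* See Appendix A.6.

For $\alpha\le1/16$, general base kernels therefore require $\Theta(1+r/\alpha)$ components. When $r\le1$, this is the square of the number required by radial kernels. It also keeps growing with $r$, whereas the order of $N_\eta(\alpha,r)$ stops growing at $r=1$.

### 4.3. Uniform approximation and adversarial risk

A KL adversary can reweight the inputs but cannot move them off the support of $Q$. The dual form of Theorem 4.1 covers such perturbations as well.

**Theorem 4.7** (Uniform approximation with $m$ bandwidths). *Let $K_\nu$ be a radial kernel on $\mathbb R^d$, let $f\in\mathcal H_\nu$, and let $m\ge1$. There are a uniform mixture $\nu'$ of $m$ bandwidths, not necessarily distinct, and a function $\tilde f\in\mathcal H_{\nu'}$ such that*
$$
\|\tilde f\|_{\nu'}\le\|f\|_\nu,\qquad\sup_{x\in\mathbb R^d}|f(x)-\tilde f(x)|\le\frac{V\|f\|_\nu}m .
$$
*The order $1/m$ cannot be improved, even for $d=1$.*

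*Proof.* See Appendix A.7.

In particular, let the loss $\ell(y,\cdot)$ be $1$-Lipschitz, and let $B(x)$ be any set of allowed perturbations of $x$. Replacing $f$ by $\tilde f$ changes the adversarial loss $\sup_{x'\in B(x)}\ell(y,f(x'))$ by at most $V\|f\|_\nu/m$ at every point. The same $\tilde f$ serves for all perturbation models and all data distributions.

The bandwidths in Theorem 4.7 depend on $f$, and those in Theorem 4.3 come from an optimal mixture. Approximating the MMD of an arbitrary radial kernel would not give these results. The end of Appendix A.5 shows that such an approximation can have error of order $m^{-1/2}$.

## 5. Discussion and Concluding Remarks

We have shown that a KL adversary of radius $r$ can force the use of order $1+\sqrt{\min\{r,1\}/\alpha}$ Gaussian bandwidths, and no more. The upper bounds hold for every convex ambiguity set, and all of them follow from the bounded variation of the MMD profile.

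Some questions remain. We have not optimized $V$, and the value given by the proof is large, so (2.3) is the better bound for small $m$. Corollary 4.5 is sharp jointly in $\alpha$ and $r$ for fixed $\eta$, but we have not determined the dependence on $\eta$ as $\eta\to1$. In particular, we do not know whether $\gamma_\infty-\gamma_m=O(\sqrt r/m)$ for small $r$. The corresponding rates for kernels with several bandwidth parameters are also open.

## Appendix A. Proofs of the Main Results

**Notation.** The letter $C$ denotes an absolute constant that may change from line to line. We use Pinsker's inequality $\|P-Q\|\le\sqrt{2D_{\rm KL}(P\|Q)}$ and the Donsker–Varadhan inequality $\mathbb E_Ph\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^h$ for bounded $h$. The KL divergence of a uniform sign from a sign with mean $\theta\in[0,1/2]$ is
$$
-\tfrac12\log(1-\theta^2)\le\theta^2.\tag{A.1}
$$

### A.1. Proof of Lemma 3.1

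The function $\sum_i\omega_i\|u_i\|^2$ is linear in $\omega$, and it is convex and weakly lower semicontinuous in $u$. The simplex is compact and convex, and $\mathcal U$ is weakly compact and convex. Sion's minimax theorem [16] therefore gives (3.1).

Write $\gamma=\gamma_\infty$. If $\gamma=0$, take $f_i=0$. Otherwise, let $u^*$ attain the minimum in (3.1) for $B=\{1,\dots,J\}$. Then $\|u_i^*\|\le\gamma$ for all $i$, and
$$
\gamma^2=\min_{u\in\mathcal U}\sum_i\omega_i\|u_i\|^2\le\sum_i\omega_i\|u_i^*\|^2\le\gamma^2 .
$$
So $u^*$ minimizes this quadratic function on $\mathcal U$. The first-order condition gives $\sum_i\omega_i\langle u_i^*,u_i\rangle\ge\gamma^2$ for all $u\in\mathcal U$. Take $f_i=u_i^*/\gamma$. ∎

The argument applies unchanged to the base kernels of Proposition 4.6.

### A.2. Proof of Theorem 4.1

The profile of a positive measure is nonincreasing. We compare $\mu$, at each scale, with the positive measure formed by the mass that has not been cancelled at that scale. The first inequality in the theorem is clear, so we prove the second.

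**Step 1: Reduction to finite support.** Choose Borel maps $\pi_n:\mathbb R^d\to\mathbb R^d$ of finite range with $\pi_n(x)\to x$ for every $x$. Let $\mu_n$ be the image of $\mu$ under $\pi_n$. Then $\|\mu_n\|\le\|\mu\|$, and $M_{\mu_n}\to M_\mu$ pointwise by dominated convergence. Hence $L_k(\mu)\le\liminf_nL_k(\mu_n)$. By Fatou's lemma we may assume that $\mu$ has finite support. Replacing $\mu$ by $-\mu$ if necessary, we also assume that $\mu(\mathbb R^d)\ge0$.

**Step 2: Greedy matching.** While a negative atom remains, choose a closest pair consisting of a positive atom $x_j$ and a negative atom $z_j$. Let $p_j$ be the smaller of their remaining absolute masses, and subtract $p_j(\delta_{x_j}-\delta_{z_j})$. Each step removes an atom, so the procedure terminates. It gives
$$
\mu=\mu_*+\sum_jp_j(\delta_{x_j}-\delta_{z_j}),\qquad\mu_*\ge0,\qquad\|\mu_*\|+2\sum_jp_j=\|\mu\| .
$$
Put $\ell_j=|x_j-z_j|>0$. The atoms $x_j,z_j$ with $j\ge i$, and the atoms of $\mu_*$, are all still present at step $i$. Therefore
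$$
|x_i-z_j|\ge\ell_i,\qquad|z_i-x_j|\ge\ell_i,\qquad|z_i-w|\ge\ell_i\qquad(j\ge i,\ w\in\operatorname{supp}\mu_*).\tag{A.2}
$$

**Step 3: The estimate at one scale.** For $k\in\mathbb Z$, let $t_{jk}=2^{k/2}\ell_j$, and define
$$
\rho_k=\mu_*+\sum_{j:\,t_{jk}>1}p_j(\delta_{x_j}+\delta_{z_j}),
$$
$$
a_k=\sum_jp_j\min\{t_{jk},1/t_{jk}\},\qquad b_k=M_{\rho_k}(2^{k-2})-M_{\rho_k}(2^{k+2}).
$$
Since $\rho_k$ is a positive measure, $b_k\ge0$. The following lemma is proved in Appendix B.

**Lemma A.1** (Local Lipschitz bound). *For every $k\in\mathbb Z$, we have $L_k(\mu)\le C(a_k+b_k)$.*

**Step 4: Summation over scales.** For each $j$, summing two geometric series gives
$$
\sum_k\min\{t_{jk},1/t_{jk}\}\le\frac2{1-2^{-1/2}}<8 .
$$
Hence $\sum_ka_k\le4\|\mu\|$.

Next, put $c_k=\|\rho_k\|-M_{\rho_k}(2^{k-2})$, which lies in $[0,\|\mu\|]$. The measures $\rho_k$ increase with $k$, so the triangle inequality gives
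$$
M_{\rho_{k+4}}(2^{k+2})\le M_{\rho_k}(2^{k+2})+\|\rho_{k+4}\|-\|\rho_k\| .
$$
This says that $b_k\le c_{k+4}-c_k$. Telescoping in each residue class modulo $4$ gives $\sum_kb_k\le4\|\mu\|$. By Lemma A.1, $\sum_kL_k(\mu)\le8C\|\mu\|$. ∎

### A.3. Proof of Corollary 4.2

Let $M^\psi$ be the new profile. Then $M^\psi(s)$ is the $L^2(\pi)$ norm of $\tau\mapsto M_\mu(s\tau)$. For $v,v'\in[k,k+1]$ and $\tau\in[2^j,2^{j+1})$,
$$
|M_\mu(2^v\tau)-M_\mu(2^{v'}\tau)|\le(L_{k+j}+L_{k+j+1})\,|v-v'| .
$$
By the triangle inequality in $L^2(\pi)$, the function $v\mapsto M^\psi(2^v)$ is Lipschitz on $[k,k+1]$ with constant at most
$$
\sum_j\pi\big([2^j,2^{j+1})\big)^{1/2}(L_{k+j}+L_{k+j+1}).
$$
Sum over $k$ and apply Theorem 4.1. ∎

### A.4. Proof of Theorem 4.3

It suffices to treat finite $S$, since the general case follows by taking a supremum over finite subsets. Let $\omega$ be optimal, and write $\gamma=\gamma_\infty$.

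**Analysis of Algorithm 1.** Let $P\in\mathcal P$ and $M=M_{\mu_P}$. Since $\|\mu_P\|\le1$, Theorem 4.1 gives $\operatorname{Var}(M)\le V$. By Jensen's inequality, (2.2) and (3.2),
$$
\Big(\int M^2d\omega^{[m]}\Big)^{1/2}\ge\int M\,d\omega^{[m]}\ge\int M\,d\omega-\frac V{2m}\ge\gamma-\frac V{2m}.
$$
Taking the infimum over $P$ proves (4.1).

**Analysis of Algorithm 2.** The blocks are ordered, in the sense that $\max B_k\le\min B_{k+1}$. Apply Theorem 4.1 to $\mu_P-\mu_{P'}$, whose norm is at most $\Delta$, and pass to the closure. This gives, for all $u,u'\in\mathcal U$,
$$
\sum_{k=1}^m\Big(\max_{i\in B_k}\|u_i-u_i'\|-\min_{i\in B_k}\|u_i-u_i'\|\Big)\le V\Delta.\tag{A.3}
$$

Define $\Phi_t$ and $u^t$ also for $t=T$, and let $v_t=\Phi_t(u^t)$. Fix $t<T$, and put $d_k=\min_{i\in B_k}\|u_i^{t+1}-u_i^t\|$. For $\tau\in(0,1)$, the identity
$$
\|(1-\tau)a+\tau b\|^2=(1-\tau)\|a\|^2+\tau\|b\|^2-\tau(1-\tau)\|a-b\|^2
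$$
and the inequality $\Phi_t\le\Phi_{t+1}$ give
$$
v_t\le\Phi_t\big((1-\tau)u^t+\tau u^{t+1}\big)\le(1-\tau)v_t+\tau v_{t+1}-\frac{\tau(1-\tau)}m\sum_kd_k^2 .
$$
Subtracting $v_t$, dividing by $\tau$ and letting $\tau\to0$, we obtain
$$
\frac1m\sum_kd_k^2\le v_{t+1}-v_t.\tag{A.4}
$$

Let $i_k$ be the index added to block $k$ in round $t$. By (3.2) and the choice of $i_k$,
$$
\gamma\le\int_0^1\|u^t_{q(\tau)}\|\,d\tau\le\frac1m\sum_k\|u_{i_k}^t\|\le\frac1m\sum_k\|u_{i_k}^{t+1}\|+\frac1m\sum_k\|u_{i_k}^{t+1}-u_{i_k}^t\| .
$$
The first average on the right is at most $\sqrt{v_{t+1}}$, because $i_k\in B_k^{t+1}$. By (A.3) and (A.4), the second is at most $\sqrt{v_{t+1}-v_t}+V\Delta/m$.

We may assume that $\gamma'=\gamma-V\Delta/m$ is positive. With $\lambda_t=\sqrt{v_t}/\gamma'$, we have shown that
$$
1\le\lambda_{t+1}+\sqrt{\lambda_{t+1}^2-\lambda_t^2}.
$$
So either $\lambda_{t+1}\ge1$ or $\lambda_{t+1}\ge(1+\lambda_t^2)/2$. Since
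$$
\frac12\Big(1+\frac{t^2}{(t+2)^2}\Big)\ge\frac{t+1}{t+3},
$$
induction from $\lambda_0\ge0$ gives $\lambda_T\ge T/(T+2)$.

Finally, let $B=\bigcup_kB_k^T$. Then $\Phi_T(u)\le\max_{i\in B}\|u_i\|^2$ for every $u$. By (3.1), the output has alignment at least $v_T$, which proves (4.2). ∎

### A.5. Proof of Theorem 4.4

We build $J=512m$ clusters whose labels are visible at disjoint ranges of bandwidths.

**Construction.** Let $U,U'$ be independent and uniform on $[-1,-\frac12]\cup[\frac12,1]$. Put
$$
\phi(t)=\Big(\mathbb E\big[\operatorname{sgn}(U)\operatorname{sgn}(U')e^{-t(U-U')^2}\big]\Big)^{1/2}.
$$
By dominated convergence, $\phi(t)\to0$ both as $t\to0$ and as $t\to\infty$. Choose $\Lambda>1$ such that $\phi\le\varepsilon$ outside $[1/\Lambda,\Lambda]$. Set $h_j=\Lambda^{-2j}$ and $s_j=h_j^{-2}$.

Let $\theta=8\sqrt r$ if $r\le2^{-8}$, and let $\theta=1$ otherwise. Under $Q$, draw independently a uniform index $j\in\{1,\dots,J\}$, the variable $U$, and a sign $\xi$ with mean $\theta$. Then set
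$$
x=5j+h_jU,\qquad y=\xi\operatorname{sgn}(U).
$$
Define $\sigma_j(B)=\mathbb E[\operatorname{sgn}(U)\mathbf 1_B(5j+h_jU)]$ for fixed $j$. Then $M_{\sigma_j}(s)=\phi(sh_j^2)$.

**Every mixture of $m$ bandwidths fails.** For each $s$, at most one index $j$ satisfies $sh_j^2\in[1/\Lambda,\Lambda]$. Given at most $m$ bandwidths, choose a set $I$ of exactly $m$ clusters that contains all of their indices. We define $P$ in two cases.

- If $r\le2^{-8}$, make $\xi$ uniform on the clusters in $I$. By (A.1), $D_{\rm KL}(P\|Q)\le(m/J)\theta^2\le r$.
- If $r>2^{-8}$, condition $Q$ on $j\notin I$. Then $D_{\rm KL}(P\|Q)=-\log(1-2^{-9})\le r$.

In both cases $\mu_P=\sum_{j\notin I}w_j\sigma_j$, with $w_j\ge0$ and $\sum_jw_j\le1$. Hence $M_{\mu_P}\le\varepsilon$ at each of the given bandwidths, and $\gamma_m\le\varepsilon$.

**A mixture of $J$ bandwidths succeeds.** Let $\chi(u)=e^{-(u-1)^2}-e^{-(u+1)^2}$, and define
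$$
f_j(x)=\chi\Big(\frac{x-5j}{h_j}\Big)=K_{s_j}(x,5j+h_j)-K_{s_j}(x,5j-h_j),\qquad F=\sum_{j=1}^Jf_j .
$$
Then $\|f_j\|_{s_j}\le\sqrt2$. The function $\chi$ is odd, is at least $2/3$ on $[\frac12,1]$, and satisfies $|\chi(u)|\le e^{-(|u|-1)^2}$. On any one cluster, the terms belonging to the other clusters contribute at most $2\sum_{n\ge1}e^{-(5n-2)^2}<1/100$ to $|F|$. Therefore
$$
\tfrac12\le\operatorname{sgn}(U)F(x)\le2\qquad Q\text{-almost surely}.
$$

Let $P\in\mathcal P_r(Q)$. If $r>2^{-8}$, then $yF(x)\ge1/2$ almost surely under $P$. If $r\le2^{-8}$, Pinsker's inequality gives $\mathbb E_P[yF]\ge\theta/2-2\sqrt{2r}\ge\sqrt r$. In both cases,
$$
\tfrac12\sqrt{\min\{r,1\}}\le\sum_j\int f_j\,d\mu_P\le\sqrt2\sum_jM_{\mu_P}(s_j)\le\sqrt2\,J\Big(\frac1J\sum_jM_{\mu_P}(s_j)^2\Big)^{1/2}.
$$
Thus the uniform mixture $\nu$ of $s_1,\dots,s_J$ has robust margin at least $\sqrt{\min\{r,1\}}/(2\sqrt2J)$. Since $2\sqrt2J\le2^{11}m$, the theorem follows. ∎

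The same construction justifies the last remark of Section 4.3. For any mixture of $m$ bandwidths, some $\sigma_j$ has MMD norm at most $\varepsilon$. Its MMD norm under $K_\nu$ is at least $\phi(1)/\sqrt{512m}$, and $\phi(1)>0$.

### A.6. Proof of Proposition 4.6

(i) Take $\omega$ and $f_i$ from Lemma 3.1, and note that $|f_i|\le1$. Draw $i_1,\dots,i_m$ independently from $\omega$, and let
$$
E(x,y)=y\Big(\sum_i\omega_if_i(x)-\frac1m\sum_kf_{i_k}(x)\Big).
$$
Fix $t>0$. By Hoeffding's lemma and Fubini's theorem, some realization of the indices satisfies $\mathbb E_Qe^{tE}\le e^{t^2/2m}$. For this realization, the Donsker–Varadhan inequality gives $\mathbb E_PE\le r/t+t/(2m)$ for all $P\in\mathcal P_r(Q)$. By (3.2) and the Cauchy–Schwarz inequality, the uniform mixture of the sampled kernels has robust margin at least $\gamma_\infty-r/t-t/(2m)$. Now optimize over $t$.

(ii) Let $\theta=2\sqrt\alpha\le1/2$ and $d\ge2r/\alpha$. Under $Q$, let $y$ be a uniform sign, and let $yx_1,\dots,yx_d$ be independent signs with mean $\theta$, independent of $y$. Take $K_i(x,x')=\cos(\pi(x_i-x_i')/2)$, which equals $x_ix_i'$ on $\{-1,1\}^d$. The alignment of $K_i$ under $P\in\mathcal P_r(Q)$ is then $(\mathbb E_P[yx_i])^2$.

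Hoeffding's lemma and the Donsker–Varadhan inequality give
$$
\frac1d\sum_i\mathbb E_P[yx_i]\ge\theta-\sqrt{2r/d}\ge\sqrt\alpha .
$$
Hence $\mathcal A_\infty\ge\alpha$. On the other hand, by (A.1), making any $m$ of the signs $yx_i$ uniform costs at most $m\theta^2=4m\alpha\le r$ in KL divergence. This sets the alignment of those $m$ kernels to zero. ∎

### A.7. Proof of Theorem 4.7

We may assume that $\|f\|_\nu=1$. Let $\varphi_s(x;\zeta,b)=\sqrt2\cos(\sqrt{2s}\langle\zeta,x\rangle+b)$, where $\zeta$ is a standard Gaussian vector and $b$ is independent and uniform on $[-\pi,\pi]$. Then $K_s(x,x')=\mathbb E[\varphi_s(x)\varphi_s(x')]$. The feature map description of $\mathcal H_\nu$ provides a function $\beta_s(\zeta,b)$ with
$$
f(x)=\int\mathbb E[\beta_s\varphi_s(x)]\,\nu(ds),\qquad\int\mathbb E[\beta_s^2]\,\nu(ds)=1 .
$$
Let $w(s)=(\mathbb E\beta_s^2)^{1/2}$, so that $0<\int w\,d\nu\le1$. Let $\bar\nu$ be the probability measure proportional to $w\,d\nu$, and put $\nu'=\bar\nu^{[m]}=\frac1m\sum_k\delta_{t_k}$. For $\|\mu\|\le1$, the Cauchy–Schwarz inequality, (2.2) and Theorem 4.1 give
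$$
\int f\,d\mu\le\int wM_\mu\,d\nu\le\int M_\mu\,d\bar\nu\le\frac1m\sum_kM_\mu(t_k)+\frac V{2m}.\tag{A.5}
$$

Consider the convex set $\mathcal C=\{\frac1m\sum_kf_k:\|f_k\|_{t_k}\le1\}$. Both $f$ and $\mathcal C$ lie in $C_0(\mathbb R^d)$, whose dual is the space of finite signed measures. By the Hahn–Banach theorem and (A.5),
$$
\operatorname{dist}(f,\mathcal C)=\sup_{\|\mu\|\le1}\Big(\int f\,d\mu-\frac1m\sum_kM_\mu(t_k)\Big)\le\frac V{2m}.
$$
So some $\tilde f=\frac1m\sum_kf_k\in\mathcal C$ is within $V/m$ of $f$. The norm formula for a sum of kernels [17] gives $\|\tilde f\|_{\nu'}^2\le\frac1m\sum_k\|f_k\|_{t_k}^2\le1$.

For sharpness, use the construction of Appendix A.5 with $r=1$ and $\varepsilon=2^{-12}/m$. The function $f=F/(\sqrt2J)$ satisfies $\|f\|_\nu\le1$, and $yf(x)\ge2^{-11}/m$ almost surely under $Q$. Any $\tilde f$ in the unit ball of a mixture of $m$ bandwidths satisfies $\mathbb E_P[y\tilde f]\le\varepsilon$ for some $P\ll Q$. Hence $\sup|f-\tilde f|\ge2^{-12}/m$. ∎

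## Appendix B. Proof of the Auxiliary Result

### B.1. Proof of Lemma A.1

After dilating $\mathbb R^d$ by $2^{k/2}$, we may assume that $k=0$, and we drop this subscript from $\rho_0$, $a_0$ and $b_0$. Write $\mu=\rho^+-\rho^-+\sigma$, where
$$
\rho^+=\mu_*+\sum_{\ell_j>1}p_j\delta_{x_j},\qquad\rho^-=\sum_{\ell_j>1}p_j\delta_{z_j},\qquad\sigma=\sum_{\ell_j\le1}p_j(\delta_{x_j}-\delta_{z_j}).
$$
Thus $\rho=\rho^++\rho^-$. Put $g=M_\mu^2$, $G=M_\rho^2$ and $n=M_\rho(1/4)$. Then
$$
g(s)-n^2=\big(G(s)-n^2\big)-4\langle\rho^+,\rho^-\rangle_s+2\langle\rho^+-\rho^-,\sigma\rangle_s+\langle\sigma,\sigma\rangle_s.\tag{B.1}
$$
We bound the derivatives of order $\beta\in\{0,1,2\}$ of these four terms, for $s\in[\frac12,3]$.

Let $\kappa(v)=\partial_s^\beta e^{-s|v|^2}=h(|v|^2)$, where $h(t)=(-t)^\beta e^{-st}$. We have $\nabla\kappa=2h'v$ and $\nabla^2\kappa=2h'I+4h''vv^\top$. Hence, in every dimension,
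$$
|\kappa(v)|+|\nabla\kappa(v)|+\|\nabla^2\kappa(v)\|_{\rm op}\le Ce^{-|v|^2/3}.\tag{B.2}
$$
The Cauchy–Schwarz inequality also gives, for every $x$,
$$
\int e^{-|x-w|^2/4}\rho(dw)=\langle\delta_x,\rho\rangle_{1/4}\le n.\tag{B.3}
$$

**The first term.** Since $G$ is nonincreasing, $|G(s)-n^2|\le G(1/4)-G(4)$. For $\beta\in\{1,2\}$ and $t\ge0$,
$$
t^\beta e^{-st}\le32\,e^{-t/2}(e^{t/4}-1)\le32\,(e^{-t/4}-e^{-4t}).
$$
Take $t=|x-x'|^2$ and integrate against the positive measure $\rho\otimes\rho$. Since $G(1/4)-G(4)=n^2-(n-b)^2\le2nb$, we obtain $|\partial_s^\beta(G-n^2)|\le64nb$ for all three values of $\beta$.

**The second term.** Assign each pair of atoms to the one that was matched first. With all indices restricted to matched pairs of length greater than $1$, this gives
$$
\rho^+\otimes\rho^-=\sum_ip_i\delta_{x_i}\otimes\sum_{j\ge i}p_j\delta_{z_j}+\sum_i\Big(\mu_*+\sum_{j>i}p_j\delta_{x_j}\Big)\otimes p_i\delta_{z_i}.
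$$
By (A.2), the $i$th summand in each sum is supported on pairs at distance at least $\ell_i$. For such pairs, (B.2) gives $|\kappa(v)|\le Ce^{-\ell_i^2/12}e^{-|v|^2/4}$. By (B.3) and the bound $e^{-\ell^2/12}\le C/\ell$,
$$
|\partial_s^\beta\langle\rho^+,\rho^-\rangle_s|\le Cn\sum_{\ell_i>1}p_ie^{-\ell_i^2/12}\le Cna .
$$

**The third term.** Let $\ell_j\le1$, and let $x$ lie on the segment from $x_j$ to $z_j$. For every $w$,
$$
\tfrac14|x_j-w|^2\le\tfrac13|x-w|^2+|x-x_j|^2\le\tfrac13|x-w|^2+1 .
$$
The mean value theorem and (B.2) therefore give
$$
|\kappa(x_j-w)-\kappa(z_j-w)|\le C\ell_je^{-|x_j-w|^2/4}.
$$
By (B.3),
$$
|\partial_s^\beta\langle\rho^+-\rho^-,\sigma\rangle_s|\le Cn\sum_{\ell_j\le1}p_j\ell_j\le Cna .
$$

**The fourth term.** The Hessian bound in (B.2) gives
$$
|\kappa(x_i-x_j)-\kappa(x_i-z_j)-\kappa(z_i-x_j)+\kappa(z_i-z_j)|\le C\ell_i\ell_j .
$$
Hence $|\partial_s^\beta\langle\sigma,\sigma\rangle_s|\le Ca^2$.

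**Combining the four terms.** Put $\delta=a+b$. By (B.1), there is an absolute constant $C_1\ge1$ such that
$$
\max\{|g-n^2|,\ |g'|,\ |g''|\}\le D:=C_1\delta(n+\delta)\qquad\text{on }[\tfrac12,3].\tag{B.4}
$$
If $\delta=0$, then $g$ is constant on this interval and there is nothing to prove. Otherwise there are two cases.

Suppose first that $n\ge4C_1\delta$. Then $D\le2C_1\delta n\le n^2/2$, so $g\ge n^2/2$ on $[1,2]$. On that interval,
$$
|M_\mu'|=\frac{|g'|}{2\sqrt g}\le\sqrt2\,C_1\delta .
$$

Suppose instead that $n<4C_1\delta$, so that $D\le5C_1^2\delta^2$. For $s\in[1,2]$, let $t=-g'(s)/(2D)$, which lies in $[-\frac12,\frac12]$ by (B.4). Since $g\ge0$, Taylor's formula gives
$$
0\le g(s+t)\le g(s)+tg'(s)+\frac{Dt^2}2=g(s)-\frac{3g'(s)^2}{8D}.
$$
So for every $\varepsilon>0$, the function $\sqrt{g+\varepsilon}$ is $\sqrt D$-Lipschitz on $[1,2]$. Letting $\varepsilon\to0$ shows that $M_\mu$ is $\sqrt5\,C_1\delta$-Lipschitz there.

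The map $v\mapsto2^v$ is $2$-Lipschitz on $[0,1]$. In both cases, therefore, $L_0(\mu)\le2\sqrt5\,C_1(a+b)$. ∎
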